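# The Price of Time-independent Classifiers for Conditional Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier guidance steers a diffusion model with a classifier that is told the current time. A recent paper argues that one or a few **time-independent** classifiers can do the same job. We prove that removing the time input can be polynomially expensive in the dimension $d$, however the classifier is designed.

We study the continuous-time sampler with exact scores. Cost is the KL divergence between guided and unguided trajectories. The data consist of a pattern of norm $\sqrt d$, multiplied by a random log-Laplace contrast, plus unit Gaussian noise. For the classes we consider, the time-dependent Bayes classifier costs at most $\log 3$. Yet for every pattern distribution there is such a class for which every time-independent guidance field with small total variation error costs $\Omega(d^{3/5})$.

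For isotropic patterns and a horizon of order $\log d$, we determine the optimal cost. If the class probability oscillates in the log-contrast at frequency $1\ll\omega\ll\sqrt d$, this cost is $\min\{\omega^2,d^{2/3}\}$ up to logarithmic factors. The upper bound uses one scratch coordinate, and the lower bound allows any number of them. Finally, for isotropic patterns and every fixed $k$, there is a class for which $k$ time-independent fields cost $\Omega(d^{1/(4k)})$.

## 1 Introduction

A diffusion model produces data by reversing a noising process (Song et al., 2021). To sample from a class $y$, classifier guidance adds the gradient of $\log p_t(y\mid x)$ to the score (Dhariwal & Nichol, 2021). This correction is small. Its total squared size is essentially at most $\log(1/p(y))$ in every dimension, so the unconditional model does nearly all the work.

*Analyzing Time-independent Classifiers for Conditional Generation* (Anonymous), which we call the source paper, asks whether the classifier has to depend on time. It proposes a single classifier trained on clean data, and then $k$ classifiers used on consecutive time intervals. It reports good ImageNet samples with $k=8$.

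Its theory leaves the question open. The single-classifier argument uses the kernel $p(x'\mid x)h(x')/h(x)$, which in general does not integrate to one. Its $O(1/k)$ error bound has a constant that depends on the dimension.

Showing that the clean classifier is biased would not settle the matter either. A different classifier might cancel the bias, infer the time from the sample, or write the time into the sample and read it back later. We therefore ask:

> Among all time-independent guidance fields, how small can the correction be if the output is to have the right conditional law?

We answer this for data whose contrast is random. For such data, a faint sample at low noise looks like a strong sample at high noise, so the sample does not reveal the time. The guidance has to keep time by itself, and an accurate clock needs a large drift.

Our contributions are the following.

(i) We prove lower bounds against all time-independent fields of at most linear growth. They give a cost of order $d^{3/5}$ for every pattern distribution, and of order $d^{2/3}$ for isotropic patterns. The time-dependent classifier costs at most $\log 3$ on the same problems.

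(ii) We construct time-independent guidance, with one scratch coordinate, that matches the isotropic bound up to logarithms when the horizon is of order $\log d$. The optimal cost grows as $\omega^2$ and saturates at $d^{2/3}$.

(iii) For isotropic patterns we prove a lower bound for $k$ arbitrary fields with arbitrary switching times. Polylogarithmic cost for all classes requires $k=\Omega(\log d/\log\log d)$.

## 2 Related Works

**Diffusion models without time conditioning.** Sun et al. (2025) observed that many denoisers work well without a noise-level input. Kadkhodaie et al. (2026) justify this for data of low intrinsic dimension, where the level can be estimated from one sample. Related explanations appear in Sahraee-Ardakan et al. (2026) and Helbling et al. (2026). We study the complementary situation, in which the level cannot be estimated accurately.

**Conditional generation and lower bounds.** Chidambaram et al. (2024) and Dandapanthula & Boffi (2026) analyze the bias of particular guidance rules. Xun & Price (2026) show that a sampler with polynomially many queries to inexact scores of an unknown distribution needs $\widetilde\Omega(\sqrt d)$ noise levels. In our setting the distribution is known, the score is exact and computation is unlimited. The only obstruction is time-independence. We know of no earlier cost lower bound that covers all time-independent guidance fields.

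**Autonomous control and clocks.** De Nitti & Fernández-Real (2024) construct time-independent vector fields whose flows transport one given measure to another. The trade-off between timing precision and dissipation is the thermodynamic uncertainty relation (Barato & Seifert, 2015). We borrow from Dechant & Sasa (2018) and Koyuk & Seifert (2020) the device of changing the speed of a diffusion by adding a multiple of its current velocity to the drift.

Applied directly, their inequality does not give our bounds, because the unguided sampler already dissipates an amount of order $d$. The new step is to show that this dissipation cannot be used to tell the time.

## 3 Investigation of Time-independent Guidance

### 3.1 Preliminaries

We write $\gamma$ for a standard Gaussian law. The letters $c,C$ denote positive absolute constants whose values may change.

**Data.** Let $Z$ have any law $\mu$ on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $U$ have density $\frac32e^{-3|u|}$, and let $G\sim\gamma$. These three are independent. The data are
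$$x_0=S+G,\qquad S=e^UZ.$$
We call $Z$ the pattern and $e^U$ the contrast. The *isotropic* case is that of uniform $\mu$. Random multipliers of this kind are a classical model of image statistics (Wainwright & Simoncelli, 2000).

A *class* $y$ is given by a function $\beta$ with values in $[\frac14,\frac34]$, through $\mathbb P(y\mid U,Z,G)=\beta(U,Z)$. The target $q$ is the law of $x_0$ given $y$.

**Diffusion model.** As in the source paper, the forward process is $dx_s=-x_s\,ds+\sqrt2\,dB_s$. Its marginal $p_s$ is the law of $S_s+G$, where $S_s=e^{-s}S$. This formula defines $p_s$ for every real $s$. Put
$$m_s(x)=\mathbb E[S_s\mid S_s+G=x]=x+\nabla\log p_s(x).$$
Define $q_s$ and $m^y_s$ in the same way, conditionally on $y$. The Bayes classifier is $h_s=\mathbb P(y)\,q_s/p_s\in[\frac14,\frac34]$.

**Guidance.** Throughout, the horizon satisfies $T\ge\log d$. The guided sampler is
$$dX_t=\big(-X_t+2m_{T-t}(X_t)+2w_t(X_t)\big)dt+\sqrt2\,dB_t,\qquad X_0\sim\nu. \tag{1}$$
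Here $w$ is any Borel field of at most linear growth, with no restriction on the growth constant. Classifier guidance takes $w=\nabla\log H$ for a classifier $H$, with the guidance scale absorbed into $H$. General fields also cover classifier-free guidance (Ho & Salimans, 2022).

The guidance has *$k$ pieces* if $[0,T]$ splits into $k$ intervals on each of which $w_t$ does not depend on $t$.

We allow any finite number of *scratch coordinates*. In these, $S$ and $m_s$ are zero. The guidance may read and move them, and they are discarded at the end. We write $|x|$ for the norm of the $d$ data coordinates, and $\|\cdot\|$ for the norm of a full vector.

The *error* of the sampler is the total variation distance between $q$ and the law of the data coordinates of $X_T$. Its *cost* is
$$\mathcal C=\mathrm{KL}(\nu\|\gamma)+\mathbb E\int_0^T\|w_t(X_t)\|^2dt.$$
By Girsanov's theorem, this is the KL divergence of the guided trajectory from the unguided trajectory started at $\gamma$.

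Let $\Pi_k(\varepsilon)$ be the infimum of the cost over all samplers with $k$ pieces and error at most $\varepsilon$. The initial law, the fields, the switching times and the number of scratch coordinates may all depend on $\mu$ and $\beta$.

The standard baseline is the following; see Appendix A.2.

**Proposition 3.1.** *For every $\mu$ and every class, the choice $\nu=\gamma$, $w_t=\nabla\log h_{T-t}$ has error at most $2/\sqrt d$ and cost at most $\log3$.*

### 3.2 One Time-independent Classifier

Fix once and for all a smooth nonzero function $\chi:\mathbb R\to[0,1]$ with compact support in $(0,1)$. Consider the classes
$$\beta_\omega(u,z)=\tfrac12+\tfrac14\chi(u)\cos(\omega u).$$

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that the following hold for $d\ge C$ and the class $\beta_\omega$.*

*(a) In the isotropic case, if $C\le\omega\le\sqrt d/C$, then*
$$\Pi_1(c)\ge c\min\{\omega^2,d^{2/3}\}.$$

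*(b) For every pattern distribution $\mu$, if $\omega=d^{2/5}$, then*
$$\Pi_1(c)\ge c\,d^{3/5}.$$

For example, take $\omega=d^{1/3}$ in (a) and start from $\gamma$. Every time-independent classifier whose scaled log-gradient is uniformly $o(d^{1/3}/\sqrt T)$ then has error bounded away from zero.

The proof, in Appendix B.2, compares two facts. Write $\mathcal E=1+\mathcal C$ and consider the isotropic case.

First, time-independent guidance cannot tell when the run will end to within less than about $\mathcal E^{-1/2}$. More precisely, the law of $X_{T-\eta}$ is close to that of $X_T$ whenever $\eta\ll\mathcal E^{-1/2}$.

Second, the unguided dynamics move the log-contrast at unit speed. They reverse the oscillation in $q$ within time $\pi/\omega$, and holding the oscillation in place costs order $d$ per unit time.

Hence either $\mathcal E^{-1/2}\lesssim1/\omega$, or $\mathcal E\gtrsim d\,\mathcal E^{-1/2}$. These alternatives give the two terms in (a).

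### 3.3 Matching Constructions

Both alternatives can be realized.

**Theorem 3.3.** *Fix $\varepsilon\in(0,1)$. Let $d$ be sufficiently large in terms of $\varepsilon$, and let $\mu$ be arbitrary. The following samplers start from $\gamma$ and use one scratch coordinate.*

*(a) Suppose $\beta(u,z)$ is $\omega$-Lipschitz in $u$, with $\omega\ge1$. There is a smooth classifier $H:\mathbb R^{d+1}\to(0,1]$ such that $w=\nabla\log H$ has error at most $\varepsilon$ and cost at most $C\varepsilon^{-2}T^5\omega^2$.*

*(b) For the class $\beta_\omega$ with $1\le\omega\le c\varepsilon\sqrt d$, there is a time-independent field, not necessarily a gradient, with error at most $\varepsilon$ and cost at most*
$$C\varepsilon^{-4}T^5\min\{\omega^2,d^{2/3}\}.$$

In (a), the scratch coordinate moves at a large constant speed and serves as a clock. In (b), a cheaper clock announces that the end is near, and the guidance then creates the oscillation and holds it. The proofs are in Appendix B.3.

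Combining the two theorems, for isotropic patterns, $T=\Theta(\log d)$, a small fixed $\varepsilon$ and $1\ll\omega\ll\sqrt d$,
$$\Pi_1(\varepsilon)=\widetilde\Theta\big(\min\{\omega^2,d^{2/3}\}\big).$$

### 3.4 More Classifiers

A switch between classifiers gives the sampler an exact time signal. However, each signal is useful only over a limited range of noise levels.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, in the isotropic case, for every $d\ge C$ and $k\ge1$ there is a class with*
$$1+\Pi_k(c)\ge c\,k^{-4}d^{1/(4k)}.$$

In particular, if $k$ pieces achieve error $c$ and cost $(\log d)^{O(1)}$ for every class, then $k=\Omega(\log d/\log\log d)$.

The class combines $2k$ frequencies, each associated with its own interval of noise levels. At least half of these intervals contain no switch, and the corresponding oscillations are lost. See Appendix B.4.

## 4 Conclusion

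On data with random contrast, the time input of a classifier can be worth a polynomial factor in the dimension. For one piece and isotropic patterns, we determined this factor up to logarithms for the oscillating classes. No fixed number of pieces restores a dimension-free cost for all classes.

These results concern the continuous-time sampler and the stated family of data. They do not contradict good performance on data that reveal their own noise level. We do not claim that the exponents $3/5$ and $1/(4k)$ are optimal. We also leave open whether a gradient field attains the bound of Theorem 3.3(b) when $\omega\gg d^{1/3}$.

## References

Anonymous. Analyzing time-independent classifiers for conditional generation. Manuscript under double-blind review.

A. C. Barato and U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. *Phys. Rev. Lett.* 114:158101, 2015.

P. Cattiaux, G. Conforti, I. Gentil, and C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Statist.* 59(4):1844–1881, 2023.

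M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, and J. Lu. What does guidance do? A fine-grained analysis in a simple setting. *NeurIPS*, 2024.

S. Dandapanthula and N. M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.

A. Dechant and S. Sasa. Current fluctuations and transport efficiency for general Langevin systems. *J. Stat. Mech.* 063209, 2018.

N. De Nitti and X. Fernández-Real. Optimal transport of measures via autonomous vector fields. arXiv:2405.06503, 2024.

P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. *NeurIPS*, 2021.

H. Föllmer. Time reversal on Wiener space. In *Lecture Notes in Mathematics* 1158, 1986.

A. Helbling, S. Gutierrez Hernandez, B. Hoover, D. H. Chau, and P. Ram. What time is it? How data geometry makes time conditioning optional for flow matching. arXiv:2605.08344, 2026.

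J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.

T. Koyuk and U. Seifert. Thermodynamic uncertainty relation for time-dependent driving. *Phys. Rev. Lett.* 125:260604, 2020.

C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.

R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2nd edition, 2001.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62(7), 2016.

M. Sahraee-Ardakan, M. Delbracio, and P. Milanfar. The geometry of noise: Why diffusion models don't need noise conditioning. arXiv:2602.18428, 2026.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

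Q. Sun, Z. Jiang, H. Zhao, and K. He. Is noise conditioning necessary for denoising generative models? *ICML*, 2025.

D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.* 21, 2016.

M. J. Wainwright and E. P. Simoncelli. Scale mixtures of Gaussians and the statistics of natural images. *NeurIPS* 12, 2000.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Proofs of Auxiliary Results

### A.1 Standard Facts

All diffusions in this subsection have noise $\sqrt2\,dB_t$.

**(F1) Entropy inequality.** $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$.

**(F2) Girsanov's theorem** (Liptser & Shiryaev, 2001; Léonard, 2012). An SDE with a Borel drift $b$ of linear growth has a solution $X$, unique in law. If $\tilde X$ is an Itô process with adapted drift $\tilde b_t$, then the path laws satisfy
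$$\mathrm{KL}(\tilde X\|X)\le \mathrm{KL}(\tilde X_0\|X_0)+\tfrac14\mathbb E\int\|\tilde b_t-b_t(\tilde X_t)\|^2dt.$$
Equality holds if the left side is finite and $\tilde b$ is the drift in the filtration of $\tilde X$.

**(F3) Time reversal** (Föllmer, 1986; Cattiaux et al., 2023). Suppose a Markov diffusion with drift $b$ has finite KL divergence from the stationary Ornstein–Uhlenbeck process. Then its densities $\rho_t$ are weakly differentiable for almost every $t$, and its time reversal has drift $-b_t+2\nabla\log\rho_t$.

**(F4) Superposition** (Trevisan, 2016, Theorem 2.5). Let $(\rho_t)$ be a weakly continuous probability solution of $\partial_t\rho=\Delta\rho-\operatorname{div}(\rho b)$ with $\iint\|b\|\,d\rho_t\,dt<\infty$. Then some weak solution of the SDE with drift $b$ has marginals $\rho_t$.

We also need a stopped form of (F2).

**Lemma A.1.** *Let $X,\tilde X$ be as in (F2) on $[t_0,t_1]$, with the same initial law. Put $A=\int_{t_0}^{t_1}\|\tilde b_t-b_t(\tilde X_t)\|^2dt$. For every event $\mathcal G$ and every function $0\le f\le1$,*
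$$\mathbb E[f(\tilde X_{t_1});\mathcal G]\le\mathbb Ef(X_{t_1})+2\,\mathbb E[A;\mathcal G]^{1/3}.$$

*Proof.* Let $\hat X$ follow $\tilde X$ until the running integral reaches $\kappa>0$, and follow the drift $b$ afterwards. By (F2) and Pinsker's inequality, $\mathsf{TV}(\hat X,X)\le\sqrt\kappa$. Also $\hat X=\tilde X$ on $\{A<\kappa\}$. So the left side is at most $\mathbb Ef(X_{t_1})+\sqrt\kappa+\mathbb E[A;\mathcal G]/\kappa$. Let $\kappa\downarrow\mathbb E[A;\mathcal G]^{2/3}$. ∎

**Lemma A.2.** *Let $\lambda$ be any law on $\mathbb R^d$, and put $r_*=(|a|^2+\sigma^2d)^{1/2}$. Then*
$$\int(|x|-r_*)^2d\lambda\le C\sigma^2\big(1+\mathrm{KL}(\lambda\|\mathcal N(a,\sigma^2I))\big).$$

*Proof.* Under $\mathcal N(a,\sigma^2I)$, the norm is $\sigma$-sub-Gaussian about its mean. Its variance is at most $\sigma^2$, so its mean is within $\sigma$ of $r_*$. Hence $\mathbb E\exp((|x|-r_*)^2/(C\sigma^2))\le e$. Apply (F1). ∎

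### A.2 The Score Carries Little Information About Time

Let $P$ be the law of $(x_{T-t})_{t\le T}$, and let $P^y$ be its law given $y$. Thus $P$ solves (1) with $w=0$ and $\nu=p_T$.

We have $\mathbb E|S_s|^2=\frac95de^{-2s}$. Conditioning on $y$ multiplies this by at most $3$. Two applications of Jensen's inequality give, for fixed $x$,
$$\tfrac12\mathbb E\big[|x-S_s|^2\mid S_s+G=x\big]\le-\log\mathbb Ee^{-|x-S_s|^2/2}\le\tfrac12\mathbb E|x-S_s|^2.$$
This yields a growth bound of the type in Polyanskiy & Wu (2016):
$$\|m_s(x)\|+\|m_s^y(x)\|\le C(|x|+\sqrt d),\qquad s\ge-1. \tag{2}$$
By convexity of KL and $T\ge\log d$,
$$\mathrm{KL}(\gamma\|p_T)\le3/d,\qquad\mathrm{KL}(\gamma\|q_T)\le3/d. \tag{3}$$

*Proof of Proposition 3.1.* Since $\nabla\log h_s=m_s^y-m_s$, the sampler has the drift of $P^y$. Its error is therefore at most $\mathsf{TV}(\gamma,q_T)\le2/\sqrt d$. It is the Doob transform of the unguided sampler, with path density $h_0(X_T)/h_T(X_0)\le3$. ∎

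**Lemma A.3.** *Let $Q$ be any law on paths.*

*(a) Let $\phi(U,Z)$ be bounded by $M$, and put $N_s(x)=\mathbb E[\phi\mid x_s=x]$. Then*
$$\mathbb E_Q\int_0^T\|\nabla N_{T-t}(X_t)\|^2dt\le M^2\big(1+\mathrm{KL}(Q\|P)\big).$$

*(b) Let $\Omega=3$. Then $|\partial_s\log p_s|\le\Omega$, and for $0<\eta\le1/\Omega$,*
$$\mathbb E_Q\int_0^T\sup_{|\theta|\le\eta}\|m_{T-t+\theta}-m_{T-t}\|^2(X_t)\,dt\le C\eta^2\Omega^2\big(1+\mathrm{KL}(Q\|P)\big).$$

*If $\beta$ is $\omega$-Lipschitz in $u$, then (b) also holds for $q_s,m^y_s,P^y$, with $\Omega=3+4\omega$.*

*Proof.* (a) The forward process is Markov, so under $P$ the process $N_{T-t}(X_t)$ is a martingale bounded by $M$. Its quadratic variation is $2A_t$, where $A_t$ is the integral in the statement taken up to time $t$. Hence $\mathbb E_P[A_T-A_t\mid\mathcal F_t]\le M^2/2$.

Write $A_T^j$ as $j!$ times an integral over ordered times and condition successively. This gives $\mathbb E_PA_T^j\le j!\,(M^2/2)^j$, so $\mathbb E_Pe^{A_T/M^2}\le2$. Apply (F1).

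(b) Let $n$ be the density of $U$ given $Z$. Its logarithm is $\Omega$-Lipschitz. Increasing $s$ by $\theta$ is the same as replacing $U$ by $U-\theta$. Therefore
$$L_\theta(s,x):=\frac{p_{s+\theta}(x)}{p_s(x)}=\mathbb E\Big[\frac{n(U+\theta)}{n(U)}\,\Big|\,S_s+G=x\Big]\in[e^{-\Omega|\theta|},e^{\Omega|\theta|}].$$
This proves the first claim.

Next, $m_{s+\theta}-m_s=\nabla L_\theta/L_\theta$ and $\nabla L_0=0$. By Cauchy–Schwarz,
$$\sup_{|\theta|\le\eta}\|m_{s+\theta}-m_s\|^2\le e^2\eta\int_{-\eta}^{\eta}\|\nabla\partial_\theta L_\theta\|^2d\theta.$$
The function $\partial_\theta L_\theta$ is the conditional expectation of $n'(U+\theta)/n(U)$, which is bounded by $e\Omega$. Apply (a) for each $\theta$.

Given $y$ and $Z$, the density of $U$ is proportional to $e^{-3|u|}\beta(u,Z)$. Its logarithm is $(3+4\omega)$-Lipschitz, and the same proof applies. ∎

### A.3 Consequences of Small Cost

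Fix a sampler (1) of finite cost. Denote its path law by $Q$, its drift by $b_t$ and its marginals by $\rho_t$. Put
$$\mathcal E=1+\mathcal C,\qquad R_s=|X_{T-s}|.$$

Jensen's inequality gives $\log(p_T/\gamma)(x)\ge\langle x,\mathbb ES_T\rangle-\frac12\mathbb E|S_T|^2$. By (F1), the mean of $\nu$ has norm at most $\sqrt{2\,\mathrm{KL}(\nu\|\gamma)}$. Since $\mathbb E|S_T|^2\le1$, we obtain $\mathrm{KL}(\nu\|p_T)\le2\,\mathrm{KL}(\nu\|\gamma)+1$. Thus
$$\mathrm{KL}(Q\|P)\le2\mathcal E. \tag{4}$$

The *current velocity* is $v_t=b_t-\nabla\log\rho_t$. It satisfies $\partial_t\rho=-\operatorname{div}(\rho v)$. Fact (F3) applies by (2). The reversal of $Q$ has drift $-x+2(m+w-v)$, while that of $P$ has drift $-x$. KL divergence is invariant under reversal, so (F2) and (4) give $\mathbb E\int\|m+w-v\|^2dt\le2\mathcal E$. Hence
$$\mathbb E\int_0^T\|v_t-m_{T-t}\|^2(X_t)\,dt\le6\mathcal E. \tag{5}$$

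The next lemma says that the radius follows the deterministic flow
$$\Phi_\theta(r)=\big(d+e^{-2\theta}(r^2-d)\big)^{1/2},$$
unless the guidance pays to prevent it.

**Lemma A.4.** *Let $0\le s_0\le\dots\le s_N\le T$, and put $\theta_j=s_j-s_{j-1}$. There are numbers $e_j\ge0$ with $\sum_je_j\le2\mathcal E$ such that*
$$\mathbb E\big(R_{s_j}-\Phi_{\theta_j}(R_{s_{j-1}})\big)^2\le C\min\{\theta_j,1\}(1+e_j).$$

*Proof.* Apply the chain rule for KL to $(X_{T-s_0},\dots,X_{T-s_N})$, in this order. Let $e_j$ be the $j$-th conditional term. Their sum is bounded by (4). Under $P$, the $j$-th conditional law is $\mathcal N(e^{-\theta_j}X_{T-s_{j-1}},(1-e^{-2\theta_j})I)$. Apply Lemma A.2 to its data coordinates. ∎

**Lemma A.5.** *Put $\delta(x)=\big||x|-\sqrt d\big|$. There are functions $g_s\ge0$, with $\mathbb E\,g_{T-t}(X_t)^2\le C\mathcal E$ for every $t$, such that*
$$\|m_s\|^2\le2\sqrt d\,(\delta+g_s)+(\delta+g_s)^2.$$
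*In the isotropic case, $\|m_s\|\le C(\delta+g_s)$.*

*Proof.* Define
$$g_s(x)^2=\mathbb E\Big[\big(|x|-\sqrt{d+|S_s|^2}\big)^2\,\Big|\,x_s=x\Big].$$
Let $s=T-t$, and draw $S_s$ from its posterior at the point $X_t$. The pair $(S_s,X_t)$ has KL divergence $\mathrm{KL}(\rho_t\|p_s)\le2\mathcal E$ from the true pair $(S_s,x_s)$. Condition on $S_s$ and apply Lemma A.2. This gives the moment bound.

Put $a=|S_s|$ and $\ell=\sqrt{d+a^2}-\sqrt d$. The posterior $L^2$ norm of $\ell$ is at most $\delta+g_s$. The identity $a^2=2\sqrt d\,\ell+\ell^2$ now proves the general bound.

In the isotropic case, condition on $x$ and $a$. The direction of $S_s$ has density proportional to $e^{\kappa\xi}$ on the unit sphere, where $\kappa=a|x|$ and $\xi$ is the coordinate along $x$. Integration by parts on the sphere gives $(d-1)\mathbb E\xi=\kappa\,\mathbb E(1-\xi^2)$. So the conditional mean of $S_s$ has norm at most
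$$\min\{a,\;a^2|x|/(d-1)\}.$$
If $a\ge\sqrt d$, then $a\le C\ell$. If $a<\sqrt d$, then $a^2\le3\sqrt d\,\ell$, and so $a^2|x|/(d-1)\le6\ell+2\delta$. Average over $a$. ∎

## B Proofs of the Main Theorems

### B.1 Delaying the Sampler

This is the only step of the lower bounds that uses time-independence.

**Lemma B.1.** *Let $0<\eta\le1/3$.*

*(a) Suppose the guidance has one piece. Put $\Sigma=\mathcal E$ in the isotropic case, and $\Sigma=\mathcal E+\sqrt{d\mathcal E}$ in general. Then*
$$\mathsf{TV}(\rho_{T-\eta},\rho_T)\le C(\eta^2\Sigma)^{1/3}.$$

*(b) In the isotropic case, suppose $w_t$ does not depend on $t$ for $T-t\in(s_-,s_+)$, where $0\le s_-\le s_+-1\le T-1$. Let $0\le f\le1$ satisfy $f(r)=0$ unless $0\le r^2-d\le e^{2-2s_-}d$. Then*
$$\mathbb Ef(R_{s_-+\eta})\le\mathbb Ef(R_{s_-})+C\big(\eta^2(\mathcal E+de^{-4s_+})\big)^{1/3}.$$

*Proof.* Let $[t_0,t_1]$ be $[0,T]$ in (a), and $[T-s_+,T-s_-]$ in (b). Define
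$$\psi(t)=t-\eta\min\{t-t_0,1\}.$$
Since $\partial_t\rho=-\operatorname{div}(\rho v)$, the curve $\rho_{\psi(t)}$ solves the Fokker–Planck equation with the same noise and with drift
$$\tilde b_t=b_{\psi(t)}-\eta\,\mathbf 1_{\{t<t_0+1\}}\,v_{\psi(t)}.$$

By (2), (5) and (F4), there is a weak solution $\tilde X$ on $[t_0,t_0+1]$ with these marginals. Continue it with the drift $b_{t-\eta}$. Then $\tilde X_{t_0}\sim\rho_{t_0}$, and $(\tilde X_t)_{t\ge t_0+1}$ has the law of $(X_{t-\eta})_{t\ge t_0+1}$.

The guidance cancels in the difference of the drifts:
$$\tilde b_t-b_t=2\big(m_{T-\psi(t)}-m_{T-t}\big)-\eta\,\mathbf 1_{\{t<t_0+1\}}\,v_{\psi(t)}.$$
We have $\tilde X_t\sim\rho_{\psi(t)}$, $|t-\psi(t)|\le\eta$ and $\psi'\ge2/3$. So Lemma A.3(b), (4) and (5) show that the quantity $A$ of Lemma A.1 satisfies
$$A\le C\eta^2(I+\Xi),\qquad I=\int_{t_0}^{t_0+1}\|m_{T-\psi(t)}(\tilde X_t)\|^2dt. \tag{6}$$
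Here and below, $\Xi$ denotes a nonnegative random variable with $\mathbb E\,\Xi\le C\mathcal E$, which may change from line to line.

(a) Lemma A.2 gives $\mathbb E\delta(X_0)^2\le C\mathcal E$. Lemma A.4 gives $\mathbb E(|X_0|-\Phi_t(|X_t|))^2\le C\mathcal E$. Moreover,
$$|\Phi_t(r)-\sqrt d|\ge\tfrac12e^{-2t}|r-\sqrt d|.$$
Hence $\mathbb E\delta(X_t)^2\le C\mathcal E$ for $t\le1$. Lemma A.5 now gives $\mathbb EI\le C\Sigma$. Apply Lemma A.1 with $\mathcal G$ the whole space, and take the supremum over $f$.

(b) Let $\varrho(x)=\sqrt{d+|x|^2}-\sqrt{2d}$. Direct calculation gives
$$\delta/3\le|\varrho|\le\delta,\qquad\|\nabla\varrho\|\le1,\qquad|\Delta\varrho-x\cdot\nabla\varrho|\le C(|\varrho|+1).$$
On $[t_0,t_0+1]$ we have $\tilde b+x=2m+2w-\eta v$. By Itô's formula and Lemma A.5, the drift of $\varrho(\tilde X_t)$ is at most $C(|\varrho(\tilde X_t)|+W_t)$ in absolute value, where
$$W_t=1+g+\|w\|+\|v-m\|$$
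is evaluated at sampler time $\psi(t)$ and position $\tilde X_t$. We have $\mathbb E\int_{t_0}^{t_0+1}W_t^2dt\le C\mathcal E$. The martingale part of $\varrho(\tilde X_t)$ has quadratic variation at most $2$.

Apply Grönwall's inequality pathwise, backwards from $t_0+1$, and bound the martingale by Doob's inequality. This gives
$$\sup_{t_0\le t\le t_0+1}\delta(\tilde X_t)^2\le C\delta(\tilde X_{t_0+1})^2+\Xi.$$
By Lemma A.5, the same bound holds for $I$.

The pair $(|\tilde X_{t_1}|,|\tilde X_{t_0+1}|)$ has the law of $(R_{s_-+\eta},R_{s_+-1+\eta})$. So Lemma A.4 gives
$$\delta(\tilde X_{t_0+1})^2\le2\big(\Phi_{s_+-1-s_-}(|\tilde X_{t_1}|)-\sqrt d\big)^2+\Xi.$$
On $\mathcal G=\{f(|\tilde X_{t_1}|)>0\}$, the first term is at most $Cde^{-4s_+}$. By (6),
$$\mathbb E[A;\mathcal G]\le C\eta^2(\mathcal E+de^{-4s_+}).$$
Lemma A.1 completes the proof. ∎

### B.2 Proof of Theorem 3.2

For $r>\sqrt d$, define the apparent log-contrast
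$$\alpha(r)=\tfrac12\log(r^2/d-1).$$
Put $\alpha(r)=-\infty$ for $r\le\sqrt d$. Compactly supported functions are taken to vanish at $-\infty$. Then
$$\alpha(\Phi_\theta(r))=\alpha(r)-\theta,\qquad\alpha\big(\sqrt{d+|S|^2}\big)=U.$$

Let $F$ be $L$-Lipschitz and supported in $[0,1]$. Since $\alpha'(r)=r/(de^{2\alpha})$, for every $s\ge0$,
$$r\mapsto F(\alpha(r)+s)\quad\text{is }CLe^{2s}/\sqrt d\text{-Lipschitz}. \tag{7}$$
Condition on $S$ and apply Lemma A.2. Both unconditionally and given $y$, this gives
$$\mathbb E\big|F(\alpha(|x_0|))-F(U)\big|\le CL/\sqrt d. \tag{8}$$

Now take $F(u)=\chi(u)\cos(\omega u)$. Integration by parts gives $\mathbb EF(U)=O(1/\omega)$ and $\mathbb EF(U)^2=\frac12\mathbb E\chi(U)^2+O(1/\omega)$. Also
$$\mathbb E[F(U)\mid y]=\frac{\frac12\mathbb EF(U)+\frac14\mathbb EF(U)^2}{\mathbb P(y)}. \tag{9}$$
By (8), there is an absolute $c_0>0$ such that $\int F(\alpha(|x|))\,dq\ge4c_0$ whenever $C\le\omega\le\sqrt d/C$.

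Consider a sampler with one piece and error at most $c_0$. Put $M(s)=\mathbb EF(\alpha(R_s))$. Then $M(0)\ge2c_0$. By Lemma B.1(a),
$$M(s)\ge c_0\qquad\text{for }0\le s\le\eta:=c/\sqrt\Sigma.$$

Let $\theta=\pi/\omega$. If $\theta>\eta$, then $\Sigma\ge c\omega^2$.

Otherwise, apply Lemma A.4 with $s_j=j\theta$ for $0\le j\le N=\lfloor\eta/\theta\rfloor$. Uniformly in $u$, we have $F(u-\theta)=-F(u)+O(1/\omega)$. Together with (7), this gives
$$2c_0\le M(s_j)+M(s_{j-1})\le\frac C\omega+\frac{C\omega}{\sqrt d}\sqrt{\theta(1+e_j)}.$$
Both $\omega$ and $d/\omega$ are large, so $e_j\ge cd/\omega$ for each $j$. Since $N\ge\eta/(2\theta)$, summing gives $\mathcal E\ge cd\eta$. We have proved that
$$\Sigma\ge c\omega^2\qquad\text{or}\qquad\mathcal E\sqrt\Sigma\ge cd.$$

In the isotropic case $\Sigma=\mathcal E$, so $\mathcal E\ge c\min\{\omega^2,d^{2/3}\}$.

In general we may assume $\mathcal E\le d$, so that $\Sigma\le2\sqrt{d\mathcal E}$. For $\omega=d^{2/5}$, either alternative gives $\mathcal E\ge cd^{3/5}$.

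Finally, $\mathcal C=\mathcal E-1$, and enlarging $C$ absorbs the $1$. ∎

### B.3 Proof of Theorem 3.3

Here $X_t$ denotes the data coordinates, $Q$ their path law, and $z_t$ the scratch coordinate. Let $B'$ be the Brownian motion driving $z$.

**Part (a).** Put $\Omega=3+4\omega$, $\eta=c_1\varepsilon/\Omega$ and $K=C_1T/\eta$, where $c_1$ is small and $C_1$ is large.

Let $\zeta$ be a smooth $1$-Lipschitz function with values in $[-K,K(T+1)]$, equal to the identity on $[-K/2,K(T+\frac12)]$. Define
$$\log H(x,z)=\log h_{T-\zeta(z)/K}(x)+\tfrac12K\zeta(z)+\tfrac14\zeta(z)^2-\text{const}.$$
This function is smooth and bounded, so the constant can be chosen to make $H\le1$. Its gradient has linear growth, by (2) and the bound $|\partial_s\log h_s|\le2\Omega$ from Lemma A.3(b).

Where $\zeta$ is the identity, the drift of $z$ is within $4\Omega/K\le1/T$ of $K$. Let
$$\mathcal G=\Big\{|z_0|+\sqrt2\sup_{t\le T}|B_t'|\le C_1T-1\Big\}.$$
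On $\mathcal G$, the coordinate $z$ never leaves that region, and $|z_t/K-t|\le\eta$ for all $t$. Moreover $\mathbb P(\mathcal G^c)\le Ce^{-cC_1^2T}$.

Define the finite quantity
$$D=\mathbb E\int_0^T\|\nabla_x\log H(X_t,z_t)-\nabla\log h_{T-t}(X_t)\|^2dt.$$
By (F2) and (3), $\mathrm{KL}(Q\|P^y)\le D+3/d$. Since $dP^y/dP\le3$, we also have $\mathrm{KL}(Q\|P)\le D+C$.

We split $D$ according to $\mathcal G$.

- On $\mathcal G$, apply Lemma A.3(b) to both $m$ and $m^y$. This part is at most $C\eta^2\Omega^2(1+D)$.
- By (2) and Grönwall's inequality, $\mathbb E\sup_t|X_t|^4\le d^2e^{CT}$. By Cauchy–Schwarz, the part on $\mathcal G^c$ is at most $CTde^{CT}\,\mathbb P(\mathcal G^c)^{1/2}$. Since $d\le e^T$, this is at most $1/d$ for large $C_1$.

Thus $D\le Cc_1^2\varepsilon^2(1+D)+1/d$. For small $c_1$ and large $d$, it follows that $D\le\varepsilon^2$. Pinsker's inequality then shows that the error is at most $\varepsilon$.

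The data coordinates contribute at most $2D+2\,\mathbb E\int\|\nabla\log h_{T-t}(X_t)\|^2dt$ to the cost. This is $O(1)$, by Lemma A.3(a) with $\phi=\beta$ and the bound $h_s\ge\frac14$. Since $|\partial_z\log H|\le CKT$, the scratch coordinate contributes at most $CK^2T^3\le C\varepsilon^{-2}T^5\omega^2$. ∎

**Part (b).** Put $\varepsilon'=c_2\varepsilon$ with $c_2$ small, and assume $\omega\le\varepsilon'\sqrt d$. Let
$$\eta=\varepsilon'd^{-1/3},\qquad K=T/(\varepsilon'\eta).$$
If $\omega\le1/\eta$, part (a) gives the claim. So assume $\omega>1/\eta$.

*The field.* In the scratch coordinate use the guidance $(K+z)/2$. Then $\tau=z/K$ satisfies $d\tau=dt+\sqrt2K^{-1}dB'$. Hence
$$\mathbb E\sup_{t\le T}|\tau_t-t|\le C\sqrt T/K\le C\varepsilon'\eta. \tag{10}$$
In particular, the expected time spent in $\{\tau>T-2\eta\}$ is at most $3\eta$.

Let $a(\tau)$ rise smoothly from $0$ to $1$ on $[T-2\eta,T-\eta]$ and be constant on either side, with $|a'|\le C/\eta$ and $|a''|\le C/\eta^2$. Writing $\alpha=\alpha(|x|)$, set
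$$\phi(x)=\tfrac12\chi(\alpha)\cos(\omega\alpha),\qquad\Gamma(x)=\frac{\chi(\alpha)\sin(\omega\alpha)}{2\omega},\qquad r(x,\tau)=1+a(\tau)\phi(x).$$
For $s\ge0$, define a field in the data coordinates by
$$2w^{(s)}=\nabla_x\log r+\Big(\frac{1-a'\Gamma}{r}-1\Big)m_s.$$
Our sampler uses the time-independent field $w^{(0)}$.

*The cost.* The field $w^{(0)}$ vanishes unless $\tau>T-2\eta$ and $\alpha\in[0,1]$. We have $r\ge\frac12$ and $|a'\Gamma|\le C$, so (2) gives $\|w^{(0)}\|\le C\sqrt d$. The data coordinates therefore cost at most $Cd\eta$. The scratch coordinate costs at most $CK^2T^3$. The total is at most $C\varepsilon^{-4}T^5d^{2/3}$.

*A reference process.* Let the reference process use $w^{(T-t)}$ at time $t$ in place of $w^{(0)}$. By (10), the event $\sup_t|\tau_t-t|\le\eta$ has probability $1-O(\varepsilon')$. On this event the two drifts differ only when $T-t\le3\eta$, and then by at most $C\|m_{T-t}-m_0\|$.

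Our sampler has $\mathrm{KL}(Q\|P)\le C(1+d\eta)$. By Lemmas A.3(b) and A.1, the two final laws are within total variation
$$C\varepsilon'+C\big(\eta^2(1+d\eta)\big)^{1/3}=O(\varepsilon').$$

*The law of the reference process.* Let $\kappa_t(\tau)$ be the density of $\tau_t\sim\mathcal N(t,(1+2t)/K^2)$. Write $p=p_{T-t}$ and $m=m_{T-t}$. Then $\partial_tp=-\operatorname{div}(pm)$ and $|\partial_tp|\le3p$.

We show that $\hat\rho_t=\kappa_t\,p\,r$ nearly solves the Fokker–Planck equation of the reference process. The reference drift in $x$ is
$$\nabla_x\log(pr)+(1-a'\Gamma)\,m/r.$$
So the flux of $\hat\rho$ in $x$ is $\kappa p(1-a'\Gamma)m$, and the residual is
$$\begin{aligned}
\mathcal R&=\partial_t\hat\rho+\partial_\tau\hat\rho-K^{-2}\partial_\tau^2\hat\rho+\operatorname{div}_x\big(\kappa p(1-a'\Gamma)m\big)\\
&=\kappa(a\phi+a'\Gamma)\,\partial_tp+\kappa pa'(\phi-m\cdot\nabla\Gamma)-K^{-2}p\phi\,(2a'\partial_\tau\kappa+a''\kappa).
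\end{aligned}$$

We bound the three terms in $L^1(dt\,dx\,d\tau)$. The first is $O(\eta)$, by the bound on the time spent in $\{\tau>T-2\eta\}$.

For the second, note that $\nabla\Gamma=(\phi+O(1/\omega))\nabla\alpha$ on $\{\alpha\in[0,1]\}$, and that $\phi$ and $\nabla\Gamma$ vanish elsewhere. Since $\nabla\alpha=x/(|x|^2-d)$,
$$1-m_s\cdot\nabla\alpha=\frac{\mathbb E\big[\langle G,S_s\rangle+|G|^2-d\mid S_s+G=x\big]}{|x|^2-d}.$$
The numerator is $O(\sqrt d)$ in $L^1(p_s)$. The denominator is at least $d$ on $\{\alpha\in[0,1]\}$. Also $\iint\kappa|a'|\,d\tau\,dt\le C$. So the second term is $O(1/\omega+d^{-1/2})$.

For the third, $\int|\partial_\tau\kappa|\,d\tau\le CK$. This term is therefore $O(T/(K\eta)+1/(K^2\eta))=O(\varepsilon')$.

The Fokker–Planck evolution contracts $L^1$. By (3) and (10), $\hat\rho_0$ is within $O(\varepsilon')$ of the true initial density. By Duhamel's formula, the final density of the reference process is within $O(\varepsilon')$ of $\hat\rho_T$ in $L^1$, for large $d$.

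By (10), the $x$-marginal of $\hat\rho_T$ is within $O(\varepsilon')$ of $p_0(1+\phi)$. Finally, (8) and $\mathbb P(y)=\frac12+O(1/\omega)$ give
$$\|q-p_0(1+\phi)\|_{L^1}\le C\big(1/\omega+\omega/\sqrt d\big)=O(\varepsilon').$$
The total error is $O(\varepsilon')$, which is at most $\varepsilon$ for small $c_2$. ∎

### B.4 Proof of Theorem 3.4

Put $\Lambda=d^{1/(8k)}$ and $s_j=j\log\Lambda$. For $1\le j\le2k$, define
$$\omega_j=\sqrt d\,\Lambda^{1-2j},\qquad\chi_j(u)=\chi(2ku-j+1),\qquad F_j(u)=\chi_j(u)\cos(\omega_ju).$$
The functions $F_j$ have disjoint supports in $[0,1]$. We use the class
$$\beta(u,z)=\tfrac12+\tfrac14\sum_{j=1}^{2k}F_j(u).$$
We have $s_{2k}=\frac14\log d\le T$ and $\Lambda\le\omega_j\le\sqrt d/\Lambda$. Moreover,
$$\sqrt d\,e^{-2s_{j-1}}=\Lambda\omega_j,\qquad\sqrt d\,e^{-2s_j}=\omega_j/\Lambda. \tag{11}$$

Consider a sampler with $k$ pieces and $\mathcal E\le c_3\Lambda^2/k^4$, where $c_3$ is small. It suffices to bound its error below by an absolute constant.

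Since $\mathcal E\ge1$, we have $\Lambda\ge k^2/\sqrt{c_3}$. In particular, $\log\Lambda\ge1$, $\pi/\omega_j\le1/3$, and $F_j$ is $C\omega_j$-Lipschitz.

**The target contains every oscillation.** Integration by parts gives $\mathbb EF_j(U)=O(1/\Lambda)$ and $\mathbb EF_j(U)^2\ge c/k-C/\Lambda$. Formula (9) holds for $F_j$, because the supports are disjoint. With (8), we obtain an absolute $c_4>0$ such that
$$\int F_j(\alpha(|x|))\,dq\ge c_4/k\qquad\text{for every }j. \tag{12}$$

**The sampler loses at least half of them.** There are at most $k-1$ switches. So at least $k$ of the noise-time intervals $(s_{j-1},s_j)$ contain none. Fix such a $j$, and put $s=s_{j-1}$ and $\theta=\pi/\omega_j$. Define
$$\phi_\pm(u)=\tfrac12\chi_j(u)(1\pm\cos\omega_ju),\qquad n_\pm=\mathbb E\phi_\pm(\alpha(R_0)),\qquad f(r)=\phi_-(\alpha(r)+s).$$

By (7) and (11), $f$ is $C/\Lambda$-Lipschitz. Also $\phi_-(u-\theta)=\phi_+(u)+O(k/\Lambda)$ uniformly in $u$. Apply Lemma A.4 separately to the intervals $[0,s]$ and $[0,s+\theta]$. This gives
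$$\mathbb Ef(R_s)=n_-+O\big(\sqrt{\mathcal E}/\Lambda\big),\qquad\mathbb Ef(R_{s+\theta})=n_++O\big((\sqrt{\mathcal E}+k)/\Lambda\big).$$

The function $f$ satisfies the support condition of Lemma B.1(b), with $s_-=s_{j-1}$ and $s_+=s_j$. By that lemma and (11),
$$\mathbb Ef(R_{s+\theta})\le\mathbb Ef(R_s)+C(\mathcal E/\Lambda^2)^{1/3}.$$
Therefore, for small $c_3$,
$$\mathbb EF_j(\alpha(R_0))=n_+-n_-\le C\big((\mathcal E/\Lambda^2)^{1/3}+k/\Lambda\big)\le\frac{c_4}{2k}. \tag{13}$$

Sum $F_j(\alpha(|x|))$ over $k$ such indices. The sum is bounded by $1$ in absolute value. By (12) and (13), its means under $q$ and under the output law differ by at least $c_4/2$. The error is therefore at least $c_4/4$. ∎
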